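\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\let\oldendproof\endproof
\def\endproof{\qed\oldendproof}
\def\Nishio{\mathop{\mathrm{Nishio}}}
\def\E{\mathbb{E}}

\begin{document}
\title{Dense Single-digit Sudoku Subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We show that, on sufficiently large $n\times n$ Sudoku grids with square blocks, the single-digit ``Nishio'' rule can make no deduction about a digit that has at least $5n/9+1$ candidate cells in every row, column, and block. This bound is exact when $\sqrt n$ is divisible by three. We also show that, with at least $5n/9-2\sqrt n$ candidates in every row, column, and block, it is NP-complete to decide whether the digit can be placed at all.
\end{abstract}

\section{Introduction}

In an $n\times n$ Sudoku puzzle, each of $n$ digits must appear once in every row, column, and block of a grid. Solvers keep track of the \emph{candidates} for each digit, the cells where it might still go, and make progress by crossing candidates out. The strongest rule that looks at only one digit is called \emph{Nishio}. It crosses out every candidate that cannot be extended to a placement of all $n$ copies of the digit. Eppstein~\cite{Epp} showed how to apply this rule in time $o(2^n)$, and proved that applying it is NP-hard.

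Before spending effort on such a rule, one would like to know whether it has any chance of working. A digit with many candidates everywhere seems a poor target, but how many is too many? If blocks are ignored, the question is one of bipartite matching, and Hall's theorem shows that nothing can be crossed out while more than half of every row and column is open. We ask what replaces one half when the blocks are restored. We have not found this question in the literature. Dahl~\cite{Dahl} studied the placements of one digit as a class of permutation matrices. Dukes and Nimegeers~\cite{DN} found a density condition for Sudoku, but it concerns fractional completions of nearly empty grids using all the digits.

The closest earlier results are about perfect matchings in dense hypergraphs. H\`an, Person, and Schacht~\cite{HPS} proved that the vertex degree forcing a perfect matching in a 3-uniform hypergraph is asymptotically $5/9$ of the maximum possible. The exact threshold was found by Khan~\cite{Khan} and by K\"uhn, Osthus, and Treglown~\cite{KOT}, and its tripartite analogue by Lo and Markstr\"om~\cite{LM}. A placement of a digit is a perfect matching in a tripartite hypergraph whose vertices are the rows, columns, and blocks. However, these theorems need degrees quadratic in $n$, and this hypergraph has degrees at most $n$. The Lov\'asz local lemma does apply, and produces a placement when about $85\%$ of every row, column, and block is open.

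Our main theorem gives the threshold for all sufficiently large grids with square blocks. If every row, column, and block has at least $5n/9+1$ candidates, then Nishio crosses out nothing. When $\sqrt n$ is divisible by three, this fails with one candidate fewer. If all rows, columns, and blocks have the same number of candidates, the threshold drops to $(1/2+o(1))n$. Finally, we strengthen Eppstein's hardness result by showing that it persists within $O(\sqrt n)$ of the point where the problem becomes trivial.

\section{Nishio}
\label{sec:nishio}

Throughout, $n=k^2$ and blocks have size $k\times k$. A \emph{band} is a horizontal line of $k$ blocks, a \emph{stack} is a vertical one, and a \emph{house} is a row, column, or block. The cell $(i,r,j,c)$ lies in row $r$ of band $i$, in column $c$ of stack $j$, and in block $(i,j)$. A \emph{partial placement} is a set with at most one cell in each house, and a \emph{valid placement} has exactly one. Thus a valid placement amounts to a bijection from blocks to rows in each band, together with a bijection from blocks to columns in each stack.

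Let $S$ be any set of cells. We call its members candidates, and the other cells \emph{holes}. As in~\cite{Epp}, $\Nishio(S)$ is the union of the valid placements contained in $S$.

\begin{definition}
The set $S$ is \emph{dense} if every house has at least $5n/9+1$ candidates. A \emph{potential} is a real function on cells of the form
$\phi(i,r,j,c)=u_{ir}+v_{jc}-t_{ij}$.
\end{definition}

We write $\E$ for the average over all free indices, and $x^+$ and $x^-$ for $\max(x,0)$ and $\max(-x,0)$. A potential has the same sum, $n\E\phi$, over every valid placement.

For an example, let $k$ be divisible by three and number the bands and stacks from zero. Give block $(i,j)$ the \emph{type} $\lfloor 3j/k\rfloor-\lfloor 3i/k\rfloor$ modulo $3$. Let $T$ consist of the blocks of types 1 and 2, let $A$ contain a third of the rows of each band, and let $B$ contain a third of the columns of each stack. Put
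$$\phi=1_A+1_B-1_T,\qquad S^*=\{\text{cells with }\phi\ge0\}.$$
Every house has either no holes or $4n/9$ holes. Giving the rows of $A$ to the blocks of type 1 and the columns of $B$ to the blocks of type 2, and assigning the other rows and columns arbitrarily, always yields a valid placement in $S^*$. But $\E\phi=0$, so Nishio crosses out every cell with $\phi>0$ (Figure~\ref{fig:example}). This is a Sudoku version of the space barriers of hypergraph matching~\cite{KM,LM}.

\begin{figure}[t]
$$\begin{array}{|ccc|ccc|ccc|}\hline
\times&\times&\times&\times&\circ&\circ&\times&\circ&\circ\\
\times&\circ&\circ&\circ&&&\circ&&\\
\times&\circ&\circ&\circ&&&\circ&&\\\hline
\times&\circ&\circ&\times&\times&\times&\times&\circ&\circ\\
\circ&&&\times&\circ&\circ&\circ&&\\
\circ&&&\times&\circ&\circ&\circ&&\\\hline
\times&\circ&\circ&\times&\circ&\circ&\times&\times&\times\\
\circ&&&\circ&&&\times&\circ&\circ\\
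\circ&&&\circ&&&\times&\circ&\circ\\\hline
\end{array}$$
\caption{The set $S^*$ for $n=9$, with holes left blank. Every house has at least five candidates, yet Nishio removes those marked $\times$.}
\label{fig:example}
\end{figure}

We will need the lopsided local lemma of Erd\H{o}s and Spencer~\cite{ES}, in the following special case of~\cite[Theorem~1.1]{HS}. Choose several bijections independently and uniformly at random, and consider events that each prescribe some of their values. Two events \emph{overlap} if they mention the same argument, or the same value, of the same bijection. If each event has probability at most $\pi$ and overlaps at most $D$ events including itself, and $3\pi D\le1$, then all of the events can be avoided.

For the events that a random valid placement uses a given hole, we have $\pi=1/n$, and overlapping holes share a house. So a valid placement exists when each house has at most $n/9$ holes, and the refinement of Bissacot et al.~\cite{BFPS} improves this to $4n/27$. To reach $4n/9-1$ we will show that a dense set either has a well-spread fractional placement, which can be rounded, or has a structure resembling $S^*$.

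Asymptotic notation refers to sequences of instances with $k\to\infty$, and all estimates are uniform over bands, stacks, and houses. A lemma stated for arbitrary sequences gives such uniform estimates, since we may apply it to the worst choice for each $k$.

\section{Potentials}

Following Alon et al.~\cite{AFHRRS}, we regard an obstacle to fractional matching as a sum of random variables. In Sudoku each band and stack has its own distribution, and the block term may depend on both. We therefore need an inequality that can be applied one block at a time and then averaged. For $p,q\in[0,1]$, define
\begin{gather*}
\ell(p)=\min\{1,\tfrac94(1-p)\},\qquad s(p)=\max\{0,\tfrac59-p\},\\
g(p,q)=s(p)+s(q)+q\,\ell(p)+p\,\ell(q).
\end{gather*}
Note that $s(p)+\frac49\ell(p)=1-p\le\ell(p)$.

\begin{lemma}
\label{lem:g}
If $pq\le4/9$ then $g(p,q)\ge1$, with equality only at $p=q=2/3$.
\end{lemma}

\begin{proof}
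We may assume $q\le p$. If $p\le5/9$, then $g=10/9$. If $q\le5/9<p$, then
$$g=\tfrac59+p-\tfrac94q(p-\tfrac59)\ge(5-p)/4\ge1,$$
and equality would need $p=1$ and $q=5/9$, whose product is too large. If $q>5/9$, then $z=\sqrt{pq}$ lies in $(5/9,2/3]$, and
$g=\frac94(p+q-2pq)\ge\frac92z(1-z)\ge1$. Here equality needs $p=q$ and $z=2/3$.
\end{proof}

Let $U$ and $V$ be independent nonnegative random variables with finitely many values. Put $F(a)=\Pr[U<a]$ and $H(a)=\Pr[V<a]$, and define
$$\lambda=\int_0^\infty\ell(F(a))\,da,\qquad \sigma=\int_0^\infty s(F(a))\,da.$$
Then $\E U=\sigma+\frac49\lambda\le\lambda$. Define $\mu$ and $\tau$ from $H$ as $\lambda$ and $\sigma$ were defined from $F$. For a real number $t$, let
$$\Delta=\sigma+\tau+\lambda H(t)+\mu F(t)-t.$$

\begin{lemma}
\label{lem:pair}
Suppose that $\Pr[U+V<t]\le4/9+o(1)$. Then $\Delta\ge t^--o(\lambda+\mu)$. If in addition $t>0$ and $\Delta\le o(t)$, then $\lambda\sim\mu\sim3t/4$, and both $F(\lambda/2)$ and $H(t)$ tend to $2/3$.
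\end{lemma}

\begin{proof}
The case $t\le0$ is immediate. For $t>0$, restrict the four integrals to $[0,t]$ and use the monotonicity of $F$ and $H$ to obtain
\begin{equation}
\label{eq:int}
\Delta\ge\int_0^t\bigl(g(F(a),H(t-a))-1\bigr)\,da.
\end{equation}
By independence, $F(a)H(t-a)\le\Pr[U+V<t]$. Lemma~\ref{lem:g} and compactness show that the integrand is at least $-o(1)$, so $\Delta\ge-o(t)$. The definition of $\Delta$ then gives $t\le(2+o(1))(\lambda+\mu)$, proving the first claim.

If $\Delta\le o(t)$, the equality case of Lemma~\ref{lem:g} shows that $F(a)$ and $H(t-a)$ are $2/3+o(1)$ for all $a\in[0,t]$ outside a set of measure $o(t)$. Hence $\lambda,\mu\ge(3/4-o(1))t$ and $F(t),H(t)\ge2/3-o(1)$. Since $\lambda H(t)+\mu F(t)\le t+o(t)$, all four bounds are asymptotic equalities. Finally $\lambda/2\sim3t/8$, so $F(\lambda/2)\to2/3$ by monotonicity.
\end{proof}

\begin{lemma}
\label{lem:partners}
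Let one variable $U$, with $\lambda>0$, be combined with each of finitely many pairs $(V_j,t_j)$. Suppose that $\Pr[U+V_j<t_j]\le4/9+o(1)$ for all $j$, that $\E\Delta_j^+=o(\lambda)$, and that $\rho=\E H_j(t_j)$ tends to $4/9$. Then $F(\lambda/2)\to2/3$, and there is a set containing a $2/3+o(1)$ fraction of the indices, called \emph{partners}, for which $\mu_j\sim\lambda$ and $t_j\sim4\lambda/3$.
\end{lemma}

\begin{proof}
Choose a positive $\eta\to0$ with $\E\Delta_j^+\le\eta^3\lambda$. Call $j$ a partner if $\Delta_j\le\eta^2\lambda$ and $H_j(t_j)\ge\eta$. A partner has $t_j\ge\lambda H_j(t_j)-\Delta_j\ge(\eta-\eta^2)\lambda$, so $\Delta_j\le o(t_j)$ and Lemma~\ref{lem:pair} applies to it. In particular $H_j(t_j)\to2/3$. By Markov's inequality the other indices contribute at most $2\eta$ to $\rho$, so the fraction of partners tends to $2/3$.
\end{proof}

Now let $\phi$ be a potential. By moving constants into the terms $t_{ij}$, we may assume that $\min_r u_{ir}=0$ in every band and $\min_c v_{jc}=0$ in every stack. Let $U_i$ be $u_{ir}$ for a random $r$, and let $V_j$ be $v_{jc}$ for a random $c$. The fraction of block $(i,j)$ on which $\phi$ is negative is $\Pr[U_i+V_j<t_{ij}]$. For a row with $u_{ir}=0$ this fraction is $\rho_i=\E_jH_j(t_{ij})$, and for a column with $v_{jc}=0$ it is $\rho'_j=\E_iF_i(t_{ij})$. Averaging the definition of $\Delta_{ij}$ gives
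\begin{equation}
\label{eq:identity}
\E\phi=\E\Delta_{ij}+\E\bigl[\lambda_i(\tfrac49-\rho_i)\bigr]+\E\bigl[\mu_j(\tfrac49-\rho'_j)\bigr].
\end{equation}
This identity explains the threshold. If $\phi$ is negative on at most $4/9$ of each house, then Lemma~\ref{lem:g} and~(\ref{eq:int}) make every term on the right nonnegative. So no potential can be nonnegative on a dense set and have a negative sum over valid placements.

\section{Rounding}

\begin{definition}
A \emph{$K$-weighting} of $S$ is a function $x:S\to[1/K,K]$ whose sum over the candidates of every house is $n$.
\end{definition}

We turn a weighting into a placement in two stages. Each stack assigns columns to its blocks at random, and then each band assigns rows by bipartite matching. The random choices seen by any one band are independent, because they come from different stacks.

\begin{lemma}
\label{lem:round}
Fix $\epsilon>0$ and $K\ge1$, and let $k$ be sufficiently large. If every house has at least $(1/2+\epsilon)n$ candidates and $S$ has a $K$-weighting, then $\Nishio(S)=S$.
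\end{lemma}

\begin{proof}
Fix a candidate $\omega$, and extend the weighting $x$ by zero to the holes. A \emph{segment} is the intersection of a block with one of its columns. Call it \emph{thin} if it has fewer than $k^{3/4}$ candidates, and \emph{fat} if it has at least $\epsilon k$. In any block or column, the fraction $f$ of fat segments satisfies $f+(1-f)\epsilon\ge1/2+\epsilon$, so $f\ge(1+\epsilon)/2$.

For each segment, let $y$ be its total weight divided by $n$. In each stack these numbers form a doubly stochastic matrix, indexed by blocks and columns. Put $\theta=Kk^{-1/4}/\epsilon$. The thin entries of any block or column sum to at most $\epsilon\theta$. Replace the thin entries by zero and multiply the others by $1-\theta$. Every block and column sum now has a deficit between $\theta$ and $(1+\epsilon)\theta$.

These deficits can be made up using only fat segments, by the weighted form of Hall's theorem. Indeed, a nonempty set of at most $k/2$ blocks has total deficit at most $(1+\epsilon)\theta k/2$ and has fat segments in at least $(1+\epsilon)k/2$ columns, while a larger set has fat segments in every column. Let $y'$ be the resulting doubly stochastic matrix.

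By Birkhoff's theorem, we can choose a random bijection from blocks to columns that uses each segment with probability $y'$. Do so independently in every stack except that of $\omega$. In that stack, fix a bijection that uses the segment of $\omega$ and otherwise only fat segments; one exists by Hall's theorem.

In each band, join block $j$ to row $r$ if the cell of row $r$ in the chosen segment of $j$ is a candidate. Give this edge the \emph{load}
$$z_{jr}=\frac{(1-\theta)\,x(\text{cell})}{n\,y'(\text{segment})},$$
except that loads are zero in the stack of $\omega$. Since $y'\ge(1-\theta)y$ on segments that are not thin, $z_{jr}\le K^2k^{-3/4}$ and each block has total load at most one. Its load is exactly one unless its segment is fat or contains $\omega$.

Call a row \emph{ordinary} if at most $\epsilon n$ of its candidates lie in thin segments. At most $k^{3/4}/\epsilon$ rows of a band are not ordinary. We claim that, with positive probability, every band has the following properties.
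\begin{enumerate}
\item Each row has load at most $1+o(1)$, and the total load is $k-o(k)$.
\item For every row $r$ and ordinary row $r^*$, the neighbors of $r^*$ put load at least $\epsilon/(2K)$ on $r$.
\item Each row has $\Omega(k)$ neighbors.
\end{enumerate}
The first property holds in expectation, because a candidate outside the thin segments and the stack of $\omega$ contributes expected load $(1-\theta)x/n$. Any two rows have candidates in at least $2\epsilon n$ common columns, so the load in the second property has expectation at least $(\epsilon-o(1))/K$. For the same reason, the segments through the candidates of one row contain at least $2\epsilon kn$ candidates in total, so at least $\epsilon n$ of them are fat. Outside the stack of $\omega$, each fat segment is chosen with probability $\Omega(1/k)$, which gives the third property in expectation.

Each row load above, and each degree divided by $k$, is a sum of $k$ independent terms in $[0,K^2k^{-3/4}]$. By Hoeffding's inequality, it deviates from its mean by more than $k^{-1/8}$ with probability at most $2\exp(-2k^{1/4}/K^4)$. There are $O(k^3)$ such sums, so the claim follows.

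Let $X$ be a nonempty set of blocks of one band, not including the block of $\omega$, and let $Y$ be its neighborhood. We show that either $|Y|>|X|$ or $Y$ contains every row. Suppose that neither holds. If $X$ has a block with a fat segment, then $|X|\ge|Y|\ge\epsilon k$, and the load of $X$ is at least $|X|-o(k)$. Otherwise its load is exactly $|X|$. In both cases its load is at least $(1-o(1))|Y|$.

A row outside $Y$ has $\Omega(k)$ neighbors, all outside $X$. Thus $k-|Y|\ge k-|X|=\Omega(k)$, and some ordinary row $r^*$ lies outside $Y$. Its neighbors are outside $X$, so each row of $Y$ receives load at most $1+o(1)-\epsilon/(2K)$ from $X$, a contradiction.

Hall's condition therefore holds in every band, even after deleting the row and block of $\omega$. The resulting matchings, together with $\omega$, form a valid placement in $S$.
\end{proof}

\begin{theorem}
\label{thm:regular}
Fix $\epsilon>0$ and let $n=k^2$ be sufficiently large. If every house has the same number $d\ge(1/2+\epsilon)n$ of candidates, then $\Nishio(S)=S$. For every even $k$, there is a set with exactly $n/2$ candidates in each house and no valid placement.
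\end{theorem}

\begin{proof}
The constant $n/d$ is a $2$-weighting, so Lemma~\ref{lem:round} gives the first claim. For the second, mark half the rows of each band and half the columns of each stack. In one block take the cells with exactly one of their row and column marked, and in the other blocks take the cells with both or neither marked. A valid placement in this set would use unequal numbers of marked rows and marked columns, which is impossible.
\end{proof}

In particular, someone who fills an empty grid one complete digit at a time cannot get stuck before placing $(1/2-o(1))n$ digits.

\section{Stability}

\begin{definition}
\label{def:extremal}
A sequence of sets $S$ is \emph{extremal} if there are nonempty sets $I$ of bands and $J$ of stacks, a set $R_i$ of $(2/3+o(1))k$ rows in each band $i\in I$, and a set $C_j$ of $(2/3+o(1))k$ columns in each stack $j\in J$, with the following property. For each $i\in I$, the rectangle $R_i\times C_j$ has only $o(n)$ candidates for at least $(2/3-o(1))k$ stacks $j\in J$, and the symmetric statement holds for each $j\in J$.
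\end{definition}

\begin{lemma}
\label{lem:stable}
If $K=K(k)\to\infty$, then a sequence of dense sets with no $K$-weightings is extremal.
\end{lemma}

\begin{proof}
By Farkas' lemma, there is a potential $\psi$ with
$$\E\psi<\E[1_S\psi^+]/K-K\,\E[1_S\psi^-].$$
For each house, add to all of its cells $\sqrt K$ times the average of $1_S\psi^-$ over that house. This produces a potential $\phi\ge\psi$ with $\E\phi=\E\psi+3\sqrt K\,\E[1_S\psi^-]$. So, once $K\ge9$, we have $\E\phi<\E\phi^+/K$. By Markov's inequality, $\phi$ is negative on at most $n/\sqrt K=o(n)$ candidates of each house, and hence on at most $(4/9+o(1))n$ of its cells.

Use the notation of~(\ref{eq:identity}), and let $L=\E\lambda_i+\E\mu_j$. Lemma~\ref{lem:pair} gives
$$\E t_{ij}^--o(L)\le\E\phi<\E\phi^+/K\le(L+\E t_{ij}^-)/K.$$
It follows that $L>0$ and $\E\phi\le o(L)$. The negative parts of the terms averaged in~(\ref{eq:identity}) also have mean $o(L)$. Hence, for some positive $\eta\to0$,
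$$\E\Delta_{ij}^++\E\bigl[\lambda_i|\tfrac49-\rho_i|\bigr]+\E\bigl[\mu_j|\tfrac49-\rho'_j|\bigr]\le\eta^2L.$$
Let $I$ be the set of bands with $\E_j\Delta_{ij}^++\lambda_i|\frac49-\rho_i|<\eta\lambda_i$, and define $J$ symmetrically. Both $\sum_{i\notin I}\lambda_i$ and $\sum_{j\notin J}\mu_j$ are at most $\eta kL$.

Lemma~\ref{lem:partners} applies to every member of $I$ and of $J$. Any two bands of $I$ have a common partner, so their values $\lambda_i$ are asymptotically equal. The same holds for the values $\mu_j$ in $J$. By symmetry we may assume $\E\lambda_i\ge L/2$. Then $I$ is nonempty, and its bands have $\lambda_i=\Omega(L)$. The partners of such a band have $\mu_j=\Omega(L)$, so all but $o(k)$ of them belong to $J$. Thus $J$ is nonempty and its stacks have $\mu_j=\Omega(L)$. In turn, all but $o(k)$ partners of each stack of $J$ belong to $I$.

Put $R_i=\{r:u_{ir}<\lambda_i/2\}$ and $C_j=\{c:v_{jc}<\mu_j/2\}$. These sets have the required sizes by Lemma~\ref{lem:partners}. For partners, $t_{ij}>\lambda_i/2+\mu_j/2$, so $\phi$ is negative throughout $R_i\times C_j$, and this rectangle has only $o(n)$ candidates.
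\end{proof}

\section{Completion}

Consider now an extremal sequence of dense sets. Put $\kappa=1/1000$, let $\beta>0$ be a sufficiently small constant, and put $\xi=\beta^3$. In this section the constants hidden by $O(\cdot)$ do not depend on $\beta$. Every definition and statement about bands has a symmetric counterpart for stacks, which we use without repeating it.

For a band $i\notin I$, let $m_i$ be its number of holes in the columns of $\bigcup_{j\in J}C_j$. We divide the bands into three classes.
\begin{itemize}
\item A band $i\notin I$ is \emph{passive} if $m_i\le\xi kn$.
\item A band that is not passive is \emph{active} if it has a set $R_i$ of between $(2/3-\xi)k$ and $(2/3+\xi)k$ rows such that $R_i\times C_j$ has at most $\xi n$ candidates for at least $(2/3-\xi)k$ stacks $j\in J$. We call these rectangles its \emph{witnesses}. The bands of $I$ are active, and for them we use the sets and rectangles of Definition~\ref{def:extremal}.
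\item The remaining bands are \emph{exceptional}.
\end{itemize}
For $j\in J$, the columns of $C_j$ have at most $(8/27+o(1))kn$ holes, and at least $(8/27-o(1))kn$ of these lie in bands of $I$. Hence $\sum_{i\notin I}m_i=o(n^2)$, and all but $o(k)$ bands outside $I$ are passive.

Let $T$ be the set of blocks, with active band and stack, for which $R_i\times C_j$ has fewer than $\kappa n$ candidates. Let $A$ consist of those rows of each active band $i$ that have at least $\kappa n$ candidates in the columns of $\bigcup_{j:(i,j)\in T}C_j$. Define a set $B$ of columns symmetrically. The \emph{cost} of a cell is its value under the potential $1_A+1_B-1_T$, so every valid placement has total cost
$$W=|A|+|B|-|T|.$$
Let $N$ be the number of \emph{negative} candidates, those of cost $-1$.

Call a cell \emph{useful} if it lies in a block of $T$ and has nonnegative cost. Also call it useful if it avoids $A$, $B$, and $T$, neither its band nor its stack is exceptional, and at least one of them is active. A house is \emph{bad} if it has more than $\beta n$ useful holes.

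\begin{lemma}
\label{lem:facts}
The following statements hold.
\begin{enumerate}
\item[(a)] An active band has $(2/3\pm O(\xi))k$ blocks of $T$. Its set of rows outside $A$ differs from $R_i$ in $O(\xi)k$ rows, and in $o(k)$ rows if $i\in I$.
\item[(b)] Each house has at most $2\kappa n$ negative candidates, each band has $O(\xi)kn$ of them, and $N=o(n^2)$.
\item[(c)] Each house has at least $\kappa n/2$ candidates of nonpositive cost.
\item[(d)] Each band has $O(\beta^2)k$ bad rows and bad blocks.
\end{enumerate}
\end{lemma}

\begin{proof}
Each witness of an active band has $(4/9\pm O(\xi))n$ holes. Since $S$ is dense, the block containing it has only $O(\xi)n$ other holes. For the same reason there are $(2/3\pm O(\xi))k$ witnesses, and the rows of $R_i$ have only $O(\xi)kn$ holes outside them. Every witness lies in a block of $T$. Any other block of $T$ in the band has at least $n/3$ holes in the rows of $R_i$, so there are $O(\xi)k$ such blocks.

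In the columns used to define $A$, the rows of $R_i$ therefore have $O(\xi)kn$ candidates in total, so only $O(\xi)k$ of them are in $A$. A row in neither $R_i$ nor $A$ has at least $n/3$ holes in the blocks containing witnesses, so there are $O(\xi)k$ such rows. For $i\in I$, all of these estimates hold with $o(1)$ in place of $\xi$. This proves~(a).

Part~(b) follows from these estimates and the definitions of $T$, $A$, and $B$. For the bound on $N$, recall that only $o(k)$ active bands lie outside $I$.

For a row of $A$, a column of $B$, or a block outside $T$ with active band and stack, the definitions and~(a) give $(\kappa-O(\xi))n$ candidates of cost zero. In any other house at most $(1/3+O(\xi))n$ cells have positive cost. This proves~(c).

The first paragraph and~(a) show that an active band has $O(\xi)kn$ useful holes. A passive band has at most $m_i+o(kn)$, and an exceptional band has none. Dividing by $\beta n$ gives~(d).
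\end{proof}

The next estimate is where we need the last candidate in the definition of a dense set.

\begin{lemma}
\label{lem:budget}
With the sum taken over all exceptional bands and stacks $h$,
$$W\ge\frac54-\frac{7N}{n}+\sum_h\Bigl(\frac{9m_h}{8n}-o(k)\Bigr).$$
\end{lemma}

\begin{proof}
If a fraction $p$ of the rows of an active band lie outside $A$, give each of those rows weight $(1-p)/p$. Give all other rows weight zero, and treat columns symmetrically. The weights sum to $|A|+|B|$. Let the weight of a cell be the sum of its row and column weights, which is less than two. The holes have total weight at most $(|A|+|B|)(4n/9-1)$.

Consider a block of $T$ whose band and stack have fractions $p$ and $q$, and which has $N_{ij}$ negative candidates. It has $pqn$ cells of cost $-1$, so $4n/9-pqn\ge1-N_{ij}$. These cells have total weight $(p+q-2pq)n\ge(2\sqrt{pq}-2pq)n$. At $z=4/9$, the function $2\sqrt z-2z$ has value $4/9$ and derivative $-1/2$. Since $pq=4/9\pm O(\xi)$, the mean value theorem gives an $\alpha\in[1/3,1]$ for which this weight is at least
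$$\tfrac49n+\alpha(\tfrac49n-pqn)\ge\tfrac49n+\tfrac13-N_{ij}.$$
The holes of the block therefore weigh at least $4n/9+1/3-3N_{ij}$.

By Lemma~\ref{lem:facts}(a), all but $o(n)$ columns of $\bigcup_{j\in J}C_j$ have weight $1/2+o(1)$. So the holes counted by $m_h$ weigh at least $m_h/2-o(kn)$. The sets of holes that we have counted are disjoint, and comparing with the upper bound gives
$$\tfrac49nW\ge|A|+|B|+\tfrac13|T|-3N+\sum_h\bigl(\tfrac12m_h-o(kn)\bigr).$$
Both $I$ and $J$ have size at least $(2/3-o(1))k$, so both $|A|+|B|$ and $|T|$ are at least $(4/9-o(1))n$. Dividing by $4n/9$ gives the claim, with $4/3-o(1)$ in place of $5/4$ and $27/4$ in place of $7$.
\end{proof}

We next fill each exceptional band for less than it contributes to this bound.

\begin{lemma}
\label{lem:exceptional}
Let $Q\subset S$ be a partial placement with $o(n)$ cells, and let $i$ be an exceptional band containing $o(k)$ of them. Suppose that every uncovered block of the band lies in a stack with at most $2\beta k$ cells of $Q$. Then $Q$ can be extended by a candidate in each of these blocks, at additional cost at most $9m_i/(8n)-\Omega(k)$.
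\end{lemma}

\begin{proof}
First cover greedily the blocks whose stack is neither passive nor in $J$, or has more than $\sqrt{|Q|}$ cells of $Q$. This is possible because $S$ is dense. There are $o(k)$ such blocks, each costing at most one.

There remain $k'=k-o(k)$ uncovered rows and blocks, and each of these blocks has only $o(k)$ used columns. Call a candidate of the band \emph{available} if its three houses are uncovered. Join a row to a block if they share an available candidate, and give the edge the least cost of such a candidate. Every degree exceeds $k'/2$, so this graph has a perfect matching. Let $M$ be the least cost of one. We must show that $M\le9m_i/(8n)-\Omega(k)$.

By Egerv\'ary's duality theorem, there are integers $u_r$ and $t_j$, with $\min_ru_r=0$, such that $M=\sum t_j-\sum u_r$ and $u_r+1_B-t_j\ge0$ on all available candidates. Let $U$ be $u_r$ for a random remaining row, and let $V_j$ be $1_B$ on a random column of stack $j$. Every remaining row and block has at least $(5/9-o(1))n$ available candidates. Hence $\Pr[U+V_j<t_j]$ and $\rho=\E H_j(t_j)$ are at most $4/9+o(1)$.

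Here $\tau_j=0$, while $\mu_j$ is $3/4+o(1)$ for $j\in J$ and zero for passive $j$. A row with $u_r<t_j$ has no available candidate outside $B$ in block $j$. Summing over the remaining blocks with $j\in J$ gives $m_i\ge\frac23n\sum F(t_j)-o(kn)$. By the definition of $\Delta_j$,
$$M+k'\bigl(\E\Delta_j+\lambda(\tfrac49-\rho)\bigr)=\sum_j\mu_jF(t_j)\le\frac{9m_i}{8n}+o(k).$$

If the lemma fails, then $M\ge9m_i/(8n)-o(k)$ along a subsequence, and there
$\E\Delta_j+\lambda(\frac49-\rho)\le o(1)$.
Since $m_i>\xi kn$, we have $M>0$, so some $t_j$ is positive. For this $j$ we have $\Pr[U=0]\Pr[V_j=0]\le4/9+o(1)$, whence $\Pr[U=0]\le2/3+o(1)$. As $U$ is an integer, $\lambda\ge\E U\ge1/3-o(1)$.

Lemma~\ref{lem:pair} now gives $\Delta_j\ge-o(\lambda)$ for all $j$, so $\E\Delta_j^+=o(\lambda)$ and $\rho\to4/9$. By Lemma~\ref{lem:partners}, the set $R=\{r:u_r<\lambda/2\}$ has $(2/3+o(1))k$ rows, and there are $(2/3+o(1))k$ partners. Each partner has $\mu_j>0$, and so lies in $J$. It also has $t_j>\lambda/2$, so $R\times C_j$ has only $o(n)$ candidates. But then band $i$ is active, a contradiction.
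\end{proof}

\begin{lemma}
\label{lem:finish}
Let $Q\subset S$ be a partial placement of cost at most $W$. Suppose that it covers every bad house and every block of the exceptional bands and stacks, and has at most $2\beta k$ cells in every other band and stack. Then, for large $k$, $Q$ extends to a valid placement in $S$.
\end{lemma}

\begin{proof}
We first cover the blocks where a passive band meets a passive stack. They form an array with sides at most $(1/3+o(1))k$, which we color like a checkerboard. Each uncovered block of the array has more than $13n/25$ candidates in unused rows and columns. It follows that at least $k/5$ of its columns contain at least $2k/5$ of these candidates each, and that at least $2k/5$ of its columns contain at least $k/5$ each.

In every stack, greedily give distinct columns of the first kind to the uncovered black blocks, and then columns of the second kind to the uncovered white blocks. In every band, greedily choose candidates in distinct unused rows from the assigned columns, first for the white blocks and then for the black ones. Both steps succeed, since each line of the array has fewer than $k/5$ blocks of either color. Add these cells, which have cost zero, to $Q$.

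Now regard the uncovered blocks of $T$ as the edges of a bipartite graph on the active bands and stacks. Let $d_h$ be the degree of a vertex $h$, and let $a_h$ be its number of uncovered rows of $A$ or columns of $B$. By Lemma~\ref{lem:facts}(a), $d_h=(2/3\pm O(\beta))k$ and $a_h=(1/3\pm O(\beta))k$. The sum of $a_h-d_h/2$ over all vertices is $W$ minus the cost of $Q$, and is therefore nonnegative.

We claim that each edge can be assigned to one of its endpoints so that $h$ receives at most $a_h$ edges. By Hall's theorem, it suffices that each vertex set $Z$ spans at most $\sum_{h\in Z}a_h$ edges. If $\partial$ edges leave $Z$, this condition reads
$$\partial/2+\sum_{h\in Z}(a_h-d_h/2)\ge0.$$
Since the sum over all vertices is nonnegative, the sum over $Z$ is at least $-O(\beta)k\min(|Z|,|\bar Z|)$. One of $Z$ and its complement $\bar Z$ consists of $x\le k/2$ bands and $y$ stacks. All degrees lie between $0.6k$ and $k$, so $\partial\ge0.1ky$ and $\partial\ge0.6kx-ky$. Together these give $17\partial\ge0.6k(x+y)$, which proves the claim for small $\beta$.

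In each active band, reserve the uncovered rows of $A$ for exactly $a_h$ uncovered blocks of $T$, including all those assigned to the band. Reserve its other uncovered rows for its other uncovered blocks. In each passive band, reserve all uncovered rows for all uncovered blocks. Treat stacks in the same way. Each reserved class has size at least $k/4$. Match every class to its blocks by an independent uniformly random bijection.

This extends $Q$ to a valid placement in which every randomly chosen cell is useful. Any given hole is chosen with probability at most $16/n$. No uncovered house is bad, so the event of choosing it overlaps at most $3\beta n$ such events. For $\beta\le1/144$, the local lemma shows that all holes can be avoided.
\end{proof}

\begin{theorem}
\label{thm:main}
For all sufficiently large $n=k^2$, if every row, column, and $k\times k$ block contains at least $5n/9+1$ cells of $S$, then $\Nishio(S)=S$. For every $k$ divisible by three, this is false with $5n/9$ in place of $5n/9+1$.
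\end{theorem}

\begin{proof}
The set $S^*$ proves the second statement. If the first fails, there is a sequence of dense sets $S$, with $k\to\infty$, each having a candidate $\omega\notin\Nishio(S)$. By Lemma~\ref{lem:round}, for each fixed $K$ only finitely many of them have $K$-weightings. So, after discarding finitely many terms, there is a $K(k)\to\infty$ for which none of them does. By Lemma~\ref{lem:stable} the sequence is extremal. We obtain a contradiction by extending $Q=\{\omega\}$, in three steps, until Lemma~\ref{lem:finish} applies. Call a band or stack \emph{crowded} if it currently has at least $\beta k$ cells of $Q$.

First, if $N\ge n/28$, greedily add $\lceil7N/n\rceil$ negative candidates, avoiding covered houses and crowded bands and stacks. By Lemma~\ref{lem:facts}(b), the number of negative candidates excluded at any choice is at most
$$6\kappa n|Q|+\frac{2|Q|}{\beta k}\,O(\xi)kn\le7\kappa n|Q|.$$
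This is less than $N$, because $|Q|\le\lceil7N/n\rceil\le35N/n$. If $N<n/28$, add nothing. The cell $\omega$ costs at most two, so in either case $Q$ now costs less than $9/4-7N/n$. It has $o(n)$ cells, with at most $\beta k+1$ in each band and stack and at most one in each exceptional band and stack.

Second, apply Lemma~\ref{lem:exceptional} to each exceptional band in turn, and then to each exceptional stack. There are only $o(k)$ of them, and each adds at most one cell to any band or stack crossing it, so the hypotheses remain true throughout. By Lemma~\ref{lem:budget}, the cost of $Q$ is now less than $W+1$. Being an integer, it is at most $W$.

Third, cover each uncovered bad house by a candidate of nonpositive cost that avoids the covered houses. For a bad row also avoid the crowded stacks, and for a bad column avoid the crowded bands. By Lemma~\ref{lem:facts}(d), $Q$ always has $O(\beta^2)n$ cells, so only $O(\beta)k$ bands and stacks are crowded. By the same bound, every band or stack that is not exceptional keeps at most $2\beta k$ cells. Each choice therefore excludes only $O(\beta)n$ cells of the bad house, and Lemma~\ref{lem:facts}(c) supplies a candidate.

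Lemma~\ref{lem:finish} now gives a valid placement in $S$ that contains $\omega$.
\end{proof}

\section{Hardness}

The \emph{Nishio decision problem}~\cite{Epp} asks whether $\Nishio(S)$ is nonempty. For large dense sets the answer is always yes. Just below that density, we can hide a hard problem among the candidates of $S^*$ that Nishio would cross out. Szyma\'nska~\cite{Szy} used padding of a similar kind for hypergraphs of high codegree.

\begin{theorem}
\label{thm:hard}
The Nishio decision problem is NP-complete, even for grids with square blocks in which every house has at least $5n/9-2\sqrt n$ candidates.
\end{theorem}

\begin{proof}
A valid placement certifies a positive answer, so the problem is in NP. Fiala~\cite{Fia} proved that it is NP-complete to decide whether a partial coloring of the edges of a cubic bipartite graph, using three colors, extends to a proper edge 3-coloring. Given such a graph with $m\ge3$ vertices on each side, let $k=3m$, and take $S^*$, $A$, $B$, and $\phi$ as in Section~\ref{sec:nishio}.

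Identify the vertices of the graph with the first $m$ bands and the first $m$ stacks. Each edge then corresponds to a block of type 0. In each of these bands, label three rows outside $A$ by the three colors, and in each of these stacks do the same for three columns outside $B$. From the block of each edge delete all cells with $\phi=0$, except those whose row and column have the same label and whose label is permitted on that edge. Call the resulting set $S$.

Each altered block keeps its $5n/9$ cells with $\phi>0$. Each row or column meets at most three altered blocks and loses at most $2k/3$ candidates in each. So every house has at least $5n/9-2k$ candidates.

A valid placement in $S$ uses only cells with $\phi=0$. It therefore selects a permitted color for every edge. Edges with a common endpoint get different colors, because their cells cannot share a row or column.

Conversely, a proper coloring that extends the given one selects cells in distinct rows and columns of the altered blocks. Give the rows of $A$ to the blocks of type 1 and the columns of $B$ to the blocks of type 2, and assign the remaining rows and columns arbitrarily. All of the additional cells have $\phi=0$ and lie in unaltered blocks, so the result is a valid placement in $S$.
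\end{proof}

\section{Conclusions}

On large grids with square blocks, single-digit deduction stops working just above five ninths density. The underlying decision problem passes from NP-complete to trivial within a window of $2\sqrt n+1$ candidates per house. We do not know where in that window the hardness ends.

Our proof gives no explicit bound on how large $n$ must be, although identity~(\ref{eq:identity}) and its consequence for potentials hold for every size. Is Theorem~\ref{thm:main} true for all $k$? For the ordinary $9\times9$ grid, it would say that Nishio is never worth trying on a digit with six candidates in every house.

Another question concerns rectangular blocks. When blocks have height one they coincide with the rows, and the threshold is one half. What is the threshold for blocks of a fixed height $a>1$, as their width grows?

\raggedright
\end{document}
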